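\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\combine}{\mathbin{\vartriangleright}}
\newcommand{\resid}{\mathbin{\vdash}}
\newcommand{\summ}{\sideset{}{'}\sum}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Randomization-based models for a chain of randomizations:\\
one link at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Bailey and Brien's formulae for expected mean
squares, estimators of treatment effects and their variances in experiments
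with a chain of structure-balanced randomizations. The proof deals with one
randomization at a time, is self-contained, and does not invert the variance
matrix. It also covers singular variance matrices, and gives the best linear
unbiased estimator for a chain of any length.
\end{abstract}

\section{Introduction}

Nelder \cite{Nelder65,Nelder68} and Houtman and Speed \cite{HS} show how to
analyse a generally balanced experiment with one randomization, and how to
combine the information from its strata. The two-phase experiments of
McIntyre \cite{McI} have a second randomization, whose strata may cut across
those of the first. Brien and Bailey \cite{Decomp} found the orthogonal
decomposition of the data space for a chain of structure-balanced
randomizations. Bailey and Brien \cite{BB} then obtained, under the
randomization-based model, the expected mean squares in the analysis of
variance (anova), the estimators of treatment effects and their variances.
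They attribute a special case of the combined estimator to Wood, Williams and
Speed \cite{WWS}.

These formulae are the main result of \cite{BB}. They are not labelled as a
theorem, but occupy its Sections 4.2, 7 and 9 (in the numbering of the 2013
arXiv version). Their proof rests on the refinement theory of \cite{Decomp},
on the theory for a single randomization, and on an explicit inverse of the
variance matrix. That inverse involves a triple sum over strata, which has to
be multiplied out against the treatment projectors. We know of no other proof
in this generality. The proof given here needs none of the three ingredients.
It uses two pairs of identities for a single randomization, both immediate
from the definition of structure balance. The first pair, used twice, gives
the anova. The second pair, used twice, gives the combined estimator.

The tools have a history. The first pair of identities expresses the geometry
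of efficiency factors due to James and Wilkinson \cite{JW}. The second
describes Nelder's combined estimator \cite{Nelder68}. Our test for optimality
is a form of the criterion of Rao \cite{Rao67} and Zyskind \cite{Zys}. The
idea of carrying out generalized least squares (GLS) in stages is familiar
from random-coefficient models \cite{Rao65}, brain imaging \cite{BJS} and
series of variety trials \cite{Piepho}. What we exploit is that, under
structure balance, each stage hands on a variance matrix of the same form as
the one it received. No result from any of these papers is assumed.

Section~\ref{sec:model} sets out the model and the assumptions, and
Section~\ref{sec:link} gives the identities for one link of the chain. The
theorem of \cite{BB} is contained in statements (A.1)--(A.5) of
Section~\ref{sec:anova} and (E.1)--(E.4) of Section~\ref{sec:est}, where it is
proved. Section~\ref{sec:eg} has an example. Section~\ref{sec:long} treats
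longer chains, and Section~\ref{sec:disc} compares the two proofs.

\section{Randomization-based models and structure balance}
\label{sec:model}

\subsection{The model for two randomizations in a chain}

A \emph{projector} is a real symmetric idempotent matrix. A \emph{structure}
$\cA$ is a set of nonzero, mutually orthogonal projectors, whose sum is
written $I_\cA$.

A set $\Gamma$ of treatments is randomized to a set $\Upsilon$, which is
randomized to the set $\Omega$ of observational units. Let $X_h$ and $X_f$ be
the $\Upsilon\times\Gamma$ and $\Omega\times\Upsilon$ design matrices. The
model of \cite{BB} is
\begin{equation}\label{eq:model}
Y=Z+X_fW+\mu,\qquad \mu=X_fX_h\tau .
\end{equation}
Here $\tau$ is an arbitrary fixed vector. The random vectors $Z$ and $W$ are
independent, have mean zero, and are exchangeable under the permutation groups
used to randomize on $\Omega$ and $\Upsilon$ respectively. Each group is
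assumed to be \emph{stratifiable}: the symmetric matrices that it leaves
invariant are the linear combinations of the projectors in one structure,
whose images are the \emph{strata}. Call these structures $\cP$ and $\cQ$.
Then $\Cov(Z)=\sum_P\xi_PP$ and $\Cov(W)=\sum_Q\eta_QQ$, with nonnegative
\emph{spectral components} $\xi_P$ and $\eta_Q$.

As in \cite{BB}, each element of $\Upsilon$ is assigned to the same number $r$
of units, so $X_f'X_f=rI$. Hence $M\mapsto r^{-1}X_fMX_f'$ preserves products
and transposes. We use this map to regard each $Q$ as an $\Omega\times\Omega$
projector. The variance matrix of $Y$ is then
\begin{equation}\label{eq:V}
V=\sum_{P\in\cP}\xi_PP+r\sum_{Q\in\cQ}\eta_QQ,
\end{equation}
with $I_\cP=I$ and $\im I_\cQ=\im X_f$. The treatment sources form a third
structure $\cR$, with $\im I_\cR=\im(X_fX_h)$. The \emph{treatment effects}
are the vectors $R\mu$, for $R$ in $\cR$. Treatments need not be equally
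replicated.

\subsection{Structure balance}

A structure $\cB$ is \emph{structure balanced} in relation to a structure
$\cA$ if $\im I_\cB\subseteq\im I_\cA$ and there are \emph{efficiency factors}
$\lambda_{AB}$ such that
\begin{equation}\label{eq:bal}
BAI_\cB=\lambda_{AB}B\qquad(A\in\cA,\ B\in\cB).
\end{equation}
We then call $(\cA,\cB)$ a \emph{link}. Multiplying \eqref{eq:bal} on the
right by members of $\cB$ gives $BAB=\lambda_{AB}B$, and $BAB^*=0$ for
$B^*\ne B$. Since $BAB=(AB)'(AB)$, we have $\lambda_{AB}\ge0$, with equality
exactly when $AB=0$. Summing over $A$ gives $\sum_A\lambda_{AB}=1$. A prime on
a summation sign means that terms with zero efficiency factor are omitted.

We assume, as in \cite{BB}, that $(\cP,\cQ)$ and $(\cQ,\cR)$ are links. If
sources have to be split into pseudosources to achieve this, then $\cQ$ and
$\cR$ denote the refined structures, and the pieces of a stratum share its
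spectral component. Nothing below requires the components to be distinct.

\section{A single link in the chain}
\label{sec:link}

Let $(\cA,\cB)$ be any link.

\subsection{Isometries}

When $\lambda_{AB}\ne0$, put $U_{AB}=AB/\sqrt{\lambda_{AB}}$.
Equation~\eqref{eq:bal} gives the first pair of identities:
\begin{equation}\label{eq:U}
U_{AB}'U_{A^*B^*}=
\begin{cases}B&\text{if }(A,B)=(A^*,B^*),\\ 0&\text{otherwise,}\end{cases}
\qquad\qquad
U_{AB}'I_\cB=\sqrt{\lambda_{AB}}\,B .
\end{equation}
Thus $U_{AB}$ maps $\im B$ isometrically into $\im A$, and different pairs
have orthogonal images. In the notation of \cite{Decomp}, the projectors onto
this image and onto what is left of $\im A$ are
\[
A\combine B=U_{AB}U_{AB}'=\frac{ABA}{\lambda_{AB}},\qquad
A\resid\cB=A-\summ_B A\combine B .
\]
The nonzero projectors of these two kinds make up the structure
$\cA\combine\cB$. Since $A\resid\cB$ annihilates every $AB$, we have
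$(A\resid\cB)I_\cB=(A\resid\cB)AI_\cB=0$.

\subsection{Pooling}

Suppose that a number $\kappa_A\ge0$ is given for each $A$. Define the
weighted harmonic means $\bar\kappa_B$ and the \emph{pooling matrix} $T$ by
\[
\frac1{\bar\kappa_B}=\summ_A\frac{\lambda_{AB}}{\kappa_A},\qquad
t_{AB}=\frac{\bar\kappa_B}{\kappa_A},\qquad
T=\sum_B\summ_A t_{AB}\,BA .
\]
If some $\kappa_A$ in the sum for $B$ is zero, take instead $\bar\kappa_B=0$,
with $t_{AB}=1/\lambda_{AB}$ for one such $A$ and $t_{AB}=0$ for all other
$A$. In either case $\sum'_At_{AB}\lambda_{AB}=1$ and
$t_{AB}\kappa_A=\bar\kappa_B$ for every term. The first of these equations
combines with \eqref{eq:bal}, and the second with $\sum'_ABA=B$, to give the
second pair of identities:
\begin{equation}\label{eq:T}
TI_\cB=I_\cB,\qquad\qquad T\sum_A\kappa_AA=\sum_B\bar\kappa_BB .
\end{equation}

\section{Analysis of variance}
\label{sec:anova}

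\subsection{Variances and covariances}

The vector $\tilde Y=X_fW+\mu$ lies in $\im I_\cQ$. Suppose that
$\lambda_{PQ}\ne0$, and write $U=U_{PQ}$. By \eqref{eq:model} and
\eqref{eq:U},
\begin{equation}\label{eq:copy}
U'Y=U'Z+\sqrt{\lambda_{PQ}}\,Q\tilde Y,\qquad (P\resid\cQ)Y=(P\resid\cQ)Z .
\end{equation}
The members of $\cP\combine\cQ$ are mutually orthogonal, and each projects
into one stratum of $\cP$. So the terms in $Z$ for different members are
uncorrelated, and $\Cov(U'Z)=\xi_PQ$. The vectors $Q\tilde Y$ are uncorrelated
with each other and with $Z$, and $\Cov(Q\tilde Y)=r\eta_QQ$. Hence
\begin{equation}\label{eq:mom}
\E(U'Y)=\sqrt{\lambda_{PQ}}\,Q\mu,\qquad \Cov(U'Y)=v_{PQ}Q,\qquad
\text{where } v_{PQ}=\xi_P+r\lambda_{PQ}\eta_Q .
\end{equation}
As $(P\combine Q)Y=U(U'Y)$, we can read off the following.
\begin{enumerate}
\item[(A.1)] The variance matrices of $(P\combine Q)Y$ and $(P\resid\cQ)Y$ are
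$v_{PQ}(P\combine Q)$ and $\xi_P(P\resid\cQ)$. Thus orthonormal coordinates in
these subspaces are uncorrelated, with variances $v_{PQ}$ and $\xi_P$
respectively.
\item[(A.2)] The projections of $Y$ by different members of $\cP\combine\cQ$
are uncorrelated, except that, for $P\ne P^*$,
\[
\Cov\bigl((P\combine Q)Y,\ (P^*\combine Q)Y\bigr)=r\eta_Q\,PQP^* .
\]
\end{enumerate}

\subsection{Expected mean squares}

Put $D=P\combine Q=UU'$. From $U'I_\cQ=\sqrt{\lambda_{PQ}}\,Q$ we get
\begin{equation}\label{eq:D}
RDI_\cR=\lambda_{PQ}RQI_\cR=\lambda_{PQ}\lambda_{QR}R,\qquad
DRD=\lambda_{PQ}URU' .
\end{equation}
Also $(P\resid\cQ)I_\cR=0$. So $(\cP\combine\cQ,\cR)$ is a link, and the rows
of the anova table within $D$ are isometric copies of the first-phase rows
within $Q$:
\begin{equation}\label{eq:rows}
D\combine R=U(Q\combine R)U',\qquad D\resid\cR=U(Q\resid\cR)U' .
\end{equation}
Let $F$ be $Q\combine R$ or $Q\resid\cR$. The row $UFU'$ has $\rank F$ degrees
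of freedom and sum of squares $\|FU'Y\|^2$. By \eqref{eq:mom}, this sum has
expectation $v_{PQ}\rank F+\lambda_{PQ}\|F\mu\|^2$. Now use \eqref{eq:U} for
the link $(\cQ,\cR)$. In the first case $\rank F=\rank R$ and
$\|F\mu\|^2=\|U_{QR}'\mu\|^2=\lambda_{QR}\,\mu'R\mu$; in the second, $F\mu=0$.
Together with \eqref{eq:copy} and (A.1), this gives the expected mean square
for every nonzero row.
\begin{enumerate}
\item[(A.3)] For $(P\combine Q)\combine R$ it is
$\displaystyle \xi_P+r\lambda_{PQ}\eta_Q+
\lambda_{PQ}\lambda_{QR}\,\frac{\mu'R\mu}{\rank R}$.
\item[(A.4)] For $(P\combine Q)\resid\cR$ it is $\xi_P+r\lambda_{PQ}\eta_Q$.
\item[(A.5)] For $P\resid\cQ$ it is $\xi_P$.
\end{enumerate}

\section{Estimation of treatment effects}
\label{sec:est}

\subsection{A test for optimality}
\label{sec:test}

Let $D$ be any projector, and suppose that a matrix $K$ and a scalar $v$
satisfy
\begin{equation}\label{eq:test}
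KD=K,\qquad KI_\cR=R,\qquad KVD=vRD .
\end{equation}
Then $KY$ is the best linear unbiased estimator (BLUE) of $R\mu$ based on
$DY$, and its variance matrix is $vR$. Indeed, the linear unbiased estimators
based on $DY$ are the $(K+N)Y$ with $ND=N$ and $NI_\cR=0$. For these,
$KVN'=KVDN'=v(NR)'=0$, and likewise $KVK'=v(KR)'=vR$. So
$\Cov((K+N)Y)=vR+NVN'$, and $NVN'$ is positive semidefinite.

\subsection{Estimation from all of the data}

Let $T_1$ be the pooling matrix for the link $(\cP,\cQ)$ and the numbers
$\xi_P$. Put
\[
\rho_Q=\bar\xi_Q+r\eta_Q ,
\]
let $T_2$ be the pooling matrix for the link $(\cQ,\cR)$ and the numbers
$\rho_Q$, and put $L=T_2T_1$. Applying \eqref{eq:T} twice gives
\begin{equation}\label{eq:main}
LI_\cR=T_2I_\cR=I_\cR,\qquad
LV=T_2\sum_Q(\bar\xi_Q+r\eta_Q)Q=\sum_R\bar\rho_RR .
\end{equation}
Thus $K=RL$ passes the test \eqref{eq:test}, with $D=I$ and $v=\bar\rho_R$.
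Moreover $RLVL'R^*=\bar\rho_R(R^*LR)'=0$ if $R^*\ne R$. This proves the
following.
\begin{enumerate}
\item[(E.1)] For all nonnegative values of the spectral components, the BLUE
of $R\mu$ is $RT_2T_1Y$, with variance matrix $\bar\rho_RR$. The estimators
for different $R$ are uncorrelated.
\end{enumerate}

It remains only to write this out. Suppose that every $\xi_P$ is positive, and
put $\alpha_Q=\sum_P\lambda_{PQ}/\xi_P$. Then $\bar\xi_Q=1/\alpha_Q$ and
$\rho_Q=(1+r\eta_Q\alpha_Q)/\alpha_Q$. The coefficient of $RQP$ in $RT_2T_1$
is $(\bar\rho_R/\rho_Q)(\bar\xi_Q/\xi_P)$. With $\theta_R=1/\bar\rho_R$, we
have the formula in Section~9 of \cite{BB}.
\begin{enumerate}
\item[(E.2)] If every $\xi_P$ is positive then the BLUE of $R\mu$ is
\[
\frac1{\theta_R}\sum_P\sum_Q\frac{RQPY}{\xi_P(1+r\eta_Q\alpha_Q)},
\qquad\text{where }
\theta_R=\sum_Q\frac{\alpha_Q\lambda_{QR}}{1+r\eta_Q\alpha_Q},
\]
and its variance matrix is $\theta_R^{-1}R$.
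\end{enumerate}
This is the GLS estimator. For in this case \eqref{eq:main} reads
$RV^{-1}=\theta_RRL$, whence $RV^{-1}I_\cR=\theta_RR$ and
$(RV^{-1}R)^{+}RV^{-1}=RL$.

The experiment is called \emph{anova-applicable} in \cite{BB} if, whenever
$QI_\cR\ne0$, there is a member $c(Q)$ of $\cP$ with $\lambda_{c(Q)Q}=1$. For
such $Q$ we have $\bar\xi_Q=\xi_{c(Q)}$ and $QT_1=Q$. No other $Q$ occurs in
$T_2$, so $L=T_2$.
\begin{enumerate}
\item[(E.3)] In an anova-applicable experiment, the BLUE of $R\mu$ is $RT_2Y$,
with $\rho_Q=\xi_{c(Q)}+r\eta_Q$. When these numbers are positive it equals
$\theta_R^{-1}\sum'_Q\rho_Q^{-1}RQY$, where
$\theta_R=\sum'_Q\lambda_{QR}/\rho_Q$, and its variance matrix is
$\theta_R^{-1}R$. If $\lambda_{QR}=1$ for some $Q$, it is $RY$, with variance
matrix $\rho_QR$.
\end{enumerate}

\subsection{Estimation in a single part of $\cP\combine\cQ$}
\label{sec:part}

Suppose that $\lambda_{PQ}\lambda_{QR}\ne0$, and take $D=P\combine Q$. Then
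$DVD=v_{PQ}D$ by (A.1). So, by \eqref{eq:D}, the matrix
$K=RD/(\lambda_{PQ}\lambda_{QR})$ passes the test \eqref{eq:test}. Also
$RD=RQP$, by \eqref{eq:U}.
\begin{enumerate}
\item[(E.4)] The BLUE of $R\mu$ based on $(P\combine Q)Y$, and its variance
matrix, are
\[
\frac{RQPY}{\lambda_{PQ}\lambda_{QR}}\qquad\text{and}\qquad
\frac{\xi_P+r\lambda_{PQ}\eta_Q}{\lambda_{PQ}\lambda_{QR}}\,R .
\]
If the row $(P\combine Q)\resid\cR$ is nonzero then, by (A.4), its mean square
is unbiased for $\xi_P+r\lambda_{PQ}\eta_Q$.
\end{enumerate}

\section{Example}
\label{sec:eg}

\begin{example}[Trellis types]
Example~3 of \cite{BB} is a sensory experiment from \cite{BP}, in which the
wine from each of 48 half-plots is evaluated $r=12$ times. The source Trellis
has efficiency factors $1/9$ and $8/9$ in two field strata: Columns within
Squares ($Q_1$) and Rows by Columns within Squares ($Q_2$). In turn, $Q_1$ has
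efficiency factors $1/3$ and $2/3$ in the evaluation strata for Sittings
($P_1$) and Sittings by Judges ($P_2$), while $Q_2$ lies wholly in $P_2$. The
experiment is therefore not anova-applicable. With positive components, the
two pooling steps give
\[
\rho_1=\Bigl(\frac1{3\xi_1}+\frac2{3\xi_2}\Bigr)^{-1}+12\eta_1,\qquad
\rho_2=\xi_2+12\eta_2,\qquad
\theta=\frac1{9\rho_1}+\frac8{9\rho_2}.
\]
Each of the four trellis types occurs in 144 evaluations, so the BLUE of the
difference between two types has variance $2/(144\,\theta)$.
\end{example}

\section{Extension to longer chains}
\label{sec:long}

Section~10 of \cite{BB} states, without formulae, that the anova, estimation
in a single part and the anova-applicable case extend to $p$ randomizations.
The model there is $Y=Z_1+\dots+Z_p+\mu$. There are structures
$\cP_1,\dots,\cP_p$ and $\cP_{p+1}=\cR$, with sums $I=I_1,\dots,I_{p+1}$, and
each $(\cP_i,\cP_{i+1})$ is a link. The $Z_i$ are independent with mean zero,
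$Z_i$ lies in $\im I_i$, and its variance matrix is
$V_i=r_i\sum_{P\in\cP_i}\xi_PP$, where $r_i$ is a replication and $r_1=1$. A
projector that belongs to several structures is treated as a different object
in each.

\subsection{Estimation from all of the data}

Put $\rho_P=\xi_P$ for $P$ in $\cP_1$. Given $\rho$ on $\cP_i$, let $T_i$ be
the pooling matrix for $(\cP_i,\cP_{i+1})$ and these numbers. If $i<p$, put
\[
\rho_Q=\bar\rho_Q+r_{i+1}\xi_Q\qquad(Q\in\cP_{i+1}).
\]
By \eqref{eq:T} and induction on $i$,
\[
T_i\cdots T_1I_{i+1}=I_{i+1},\qquad
T_i\cdots T_1(V_1+\dots+V_i)=\sum_{Q\in\cP_{i+1}}\bar\rho_QQ ;
\]
the first equation shows that $T_i\cdots T_1$ leaves $V_{i+1}$ unchanged,
which is all that the next step needs. For $i=p$ these are the conclusions of
\eqref{eq:main}.
\begin{enumerate}
\item[(E.5)] The BLUE of $R\mu$ is $RT_p\cdots T_1Y$, with variance matrix
$\bar\rho_RR$. The estimators for different $R$ are uncorrelated.
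\end{enumerate}
In the anova-applicable case, each $Q$ in $\cP_p$ with $QI_\cR\ne0$ ends a
sequence $P_1,\dots,P_p=Q$, with $P_i\in\cP_i$, whose consecutive efficiency
factors are all $1$. Then $QT_{p-1}\cdots T_1=Q$, and (E.3) holds with $T_p$
in place of $T_2$ and $\rho_Q=\sum_ir_i\xi_{P_i}$.

\subsection{Analysis of variance and estimation in a single part}

A \emph{path} is a sequence $\pi=(P_1,\dots,P_k)$, with $P_i\in\cP_i$ and
$k\le p+1$, whose consecutive efficiency factors are nonzero. Put $\ell_1=1$
and $\ell_{i+1}=\ell_i\lambda_{P_iP_{i+1}}$, and define
\[
U_{\pi i}=U_{P_iP_{i+1}}\cdots U_{P_{k-1}P_k}\quad(i<k),\qquad
U_{\pi k}=P_k,\qquad U_\pi=U_{\pi1}.
\]
Apply \eqref{eq:U} to one factor at a time. It shows that $U_{\pi i}$ maps
$\im P_k$ isometrically into $\im P_i$, and that
$U_\pi'I_i=\sqrt{\ell_i}\,U_{\pi i}'$. In particular,
$U_\pi'I_k=\sqrt{\ell_k}\,P_k$. So, just as in \eqref{eq:D} and
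\eqref{eq:rows}, the refinement of $U_\pi U_\pi'$ by $\cP_{k+1}$ is the copy
under $U_\pi$ of the refinement of $P_k$. The copy of $P_k\combine P_{k+1}$ is
the projector for the extended path. Hence the rows of the anova table are the
nonzero $U_\pi FU_\pi'$, where $F=P_k\resid\cP_{k+1}$ if $k\le p$ and
$F=P_{p+1}$ if $k=p+1$.

Write $Z_{p+1}=\mu$. Since $FI_{k+1}=0$ when $k\le p$, the analogue of
\eqref{eq:copy} is
\[
FU_\pi'Y=\sum_{i=1}^k\sqrt{\ell_i}\,FU_{\pi i}'Z_i .
\]
For $i\le p$ we have $U_{\pi i}'V_i=r_i\xi_{P_i}U_{\pi i}'$. Also, for fixed
$i$, the projectors $U_{\pi i}FU_{\pi i}'$ are rows of the table for the
shorter chain that starts at $\cP_i$. Two of them are therefore orthogonal
unless their paths coincide from place $i$ to the end. This gives the
following.
\begin{enumerate}
\item[(A.6)] The row for $\pi$ has expected mean square
$v_\pi=\sum_{i\le\min(k,p)}\ell_ir_i\xi_{P_i}$, to which
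$\ell_{p+1}\,\mu'R\mu/\rank R$ is added if $\pi$ ends at $R$ in $\cR$.
\item[(A.7)] For the rows with paths $\pi$ and $\pi^*$, the covariance matrix
between $FU_\pi'Y$ and $F^*U_{\pi^*}'Y$ is
$\sum_i\sqrt{\ell_i\ell_i^*}\,r_i\xi_{P_i}F$, summed over those
$i\le\min(k,p)$ from which the two paths coincide to the end.
\end{enumerate}

Finally, let $\pi$ have length $p$, let $D=U_\pi U_\pi'$, and suppose that
$\ell=\ell_p\lambda_{P_pR}\ne0$. The same identities give $DVD=v_\pi D$,
$RDI_\cR=\ell R$ and $RD=RP_p\cdots P_1$. So $K=RD/\ell$ passes the test
\eqref{eq:test}.
\begin{enumerate}
\item[(E.6)] The BLUE of $R\mu$ based on $DY$ is $RP_p\cdots P_1Y/\ell$, with
variance matrix $v_\pi R/\ell$.
\end{enumerate}

\section{Discussion}
\label{sec:disc}

Statements (A.1) and (A.2) contain (A.e)--(A.g) of \cite{BB} and the
covariance formula that ends its Section~4.2, while (A.3)--(A.5) are its
(A.h)--(A.j). There they depend on the refinement theory of \cite{Decomp} and
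on the theory for one randomization. Here they are read from the single
equation \eqref{eq:copy}, and the part of \cite{Decomp} that is needed
reappears as \eqref{eq:D} and \eqref{eq:rows}.

Statements (E.2)--(E.4) are the estimators and variances in Sections 7, 8.1
and 9 of \cite{BB}. The formula for $V^{-1}$, its verification, and the
expansions of $RV^{-1}$ and $RV^{-1}R$ are all replaced by the one line
\eqref{eq:main}. That line also explains the form of $\theta_R$: take the
harmonic mean of the variances over the strata of one phase, add the variance
from the phase before, and repeat. Because $V$ is not inverted, zero
components are allowed. Because the step can be repeated, we obtain (E.5) for
chains that are not anova-applicable, a case for which \cite{BB} gives a
formula only when $p=2$.

As in \cite{BB}, the combined estimators are best when the spectral components
are known. We have not considered the estimation of those components beyond
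their expected mean squares, nor the use of software; for these matters see
\cite{BB}.

\end{document}
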